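# Exact relaxation conditions for strong convergence of inertial extragradient algorithms for variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient algorithms for a monotone variational inequality with a $\vartheta$-demicontractive fixed point constraint relax the mapping by a factor $\varphi_k\le 1-\vartheta$. We determine how closely, and how often, $\varphi_k$ may approach the critical value $1-\vartheta$. For the two inertial algorithms of Tan, Liu and Qin, and for Halpern's iteration, we give necessary and sufficient conditions for strong convergence, without any regularity of the parameter sequences. In infinite dimension there is one condition for arbitrary mappings and one for each modulus of continuity. In finite dimension a weaker condition applies. We also find the threshold when the subcritical steps are placed at random. As a by-product, the convergence theorems of Tan, Liu and Qin are shown to need an additional hypothesis.

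**Keywords** Variational inequality problem · Fixed point problem · Demicontractive mapping · Extragradient method · Hybrid steepest descent method · Critical relaxation

## 1 Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is a nonempty closed convex set, and $P_C$ is the projection onto $C$. Given $A:H\to H$, the variational inequality problem is to

$$\text{find } x\in C \text{ such that } \langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{VIP}$$

Its solution set is denoted by $\Omega$. For monotone Lipschitz operators it can be solved with one projection onto $C$ per iteration, by Tseng's method [1] or by the subgradient extragradient method [2]. If $T:H\to H$ has fixed point set $\Gamma$, the associated common solution problem is to

$$\text{find } x\in F:=\Omega\cap\Gamma. \tag{VIPFPP}$$

Many strongly convergent methods for this problem descend from Halpern's iteration [3], whose relaxed form is

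$$x^{k+1}=\theta_kv+(1-\theta_k)\big[(1-\varphi_k)x^k+\varphi_kTx^k\big], \tag{HM}$$

where $\theta_k\to0$ and $\sum\theta_k=\infty$. For nonexpansive $T$, Wittmann [4] proved convergence with $\varphi_k\equiv1$ when $\sum|\theta_{k+1}-\theta_k|<\infty$. Suzuki [5] showed that a constant $\varphi_k\in(0,1)$ makes this extra condition unnecessary. For quasi-nonexpansive mappings, convergence theorems usually rely on such averaging or on strong quasi-nonexpansiveness; see, e.g., [6].

Maingé [7] treated (VIPFPP) with a $\vartheta$-demicontractive $T$ by means of Yamada's hybrid steepest descent method [8]. An extragradient step produces a point $z^k$, and then

$$x^{k+1}=(I-\sigma\theta_kS)\big[(1-\varphi_k)z^k+\varphi_kTz^k\big], \tag{HSD}$$

where $S$ is strongly monotone and $\varphi_k$ is a constant below $1-\vartheta$. Thong and Hieu [9] studied viscosity versions with self-adaptive step sizes. Tan, Liu and Qin [10] combined (HSD) with inertial versions of the methods of [1, 2], and stated strong convergence for all sequences $\varphi_k\in(a,1-\vartheta)$ with $a>0$. This hypothesis allows the *damping*

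$$\delta_k:=1-\vartheta-\varphi_k$$

to tend to zero. However, their proof passes from $\delta_k\|z^k-Tz^k\|^2\to0$ to $\|z^k-Tz^k\|\to0$ along a subsequence, which requires a lower bound on $\delta_k$.

The closest work known to us is the recent paper of Sulaver [11] on viscosity methods. There the relaxation may tend to the *lower* endpoint $0$, while it stays away from the upper one. Convergence is proved under the sufficient condition

$$\sum_{\{k:\ \varphi_k\le M\theta_k\}}\theta_k<\infty\quad\text{for every }M>0, \tag{1}$$

and counterexamples are given when $\theta_k/\varphi_k$ has a positive limit.

This leads to the following question: *exactly how much damping do the algorithms of [10] need?* We answer it for arbitrary sequences $\varphi_k\in[a,1-\vartheta]$. The answer is not a ratio test such as (1). It depends on the order of the steps, on the dimension of $H$, and on the modulus of continuity of $T$.

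To illustrate, let $\theta_k=1/(k+1)$. Suppose that a fixed positive damping is used at the steps $k_1<k_2<\cdots$, with nondecreasing gaps $G_i=k_{i+1}-k_i$, and that all other steps are undamped.

| Class of problems | Strong convergence on the whole class holds if and only if |
|---|---|
| $\dim H=\infty$, $T$ arbitrary or continuous | $G_i\le2$ |
| $\dim H=\infty$, $T$ Hölder with exponent $\alpha<1$ | $G_i\le(1+o(1))\log\log k_i/\log(1/\alpha)$ |
| $\dim H=\infty$, $T$ Lipschitz | $G_i=o(\log k_i)$ |
| $3\le\dim H<\infty$, $T$ arbitrary or Lipschitz | $G_i=o(k_i)$ |

If the damped steps are drawn at random, a mean spacing $o(k/\log\log k)$ suffices for each problem in every dimension, and this order is sharp.

Section 2 collects definitions and auxiliary lemmas. Section 3 contains the convergence criteria and their proofs. Section 4 gives a counterexample with the experimental parameters of [10] and derives the table. Section 5 concludes the paper.

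## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $t_+=\max\{t,0\}$, and $\hat x=x/\|x\|$ for $x\ne0$. The projection of $y$ onto the closed ball of radius $\rho$ about $0$ is denoted by $\Pi(y,\rho)$. The letter $Q$ stands for positive constants, independent of the running indices, which may change from line to line. We use three elementary facts:

- $\|sf-tg\|^2=(s-t)^2+st\|f-g\|^2$ for unit vectors $f,g$;
- $\|\hat x-\hat y\|\le2\|x-y\|/\max\{\|x\|,\|y\|\}$;
- $\|\Pi(y,\rho)-\Pi(y',\rho')\|\le\|y-y'\|+|\rho-\rho'|$.

**Definition 2.1** Let $T:H\to H$ have fixed point set $\Gamma\neq\emptyset$, and let $0\le\vartheta<1$. The mapping $T$ is *$\vartheta$-demicontractive* if

$$2\langle x-Tx,x-p\rangle\ge(1-\vartheta)\|x-Tx\|^2\quad\forall x\in H,\ p\in\Gamma .$$

For $\vartheta=0$ it is called *quasi-nonexpansive*. The mapping $I-T$ is *demiclosed at zero* if $p^i\rightharpoonup p$ and $p^i-Tp^i\to0$ imply $p\in\Gamma$.

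For demicontractive $T$, the set $\Gamma$ is closed and convex. For $p\in\Gamma$ and $\varphi\ge0$, expanding the square gives

$$\|(1-\varphi)x+\varphi Tx-p\|^2\le\|x-p\|^2-\varphi(1-\vartheta-\varphi)\|x-Tx\|^2. \tag{2}$$

**Definition 2.2** A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The mapping $T$ is *$\omega$-continuous* if, for some $Q$, $\|Tx-Ty\|\le Q\,\omega(\|x-y\|)$ whenever $\|x-y\|\le1$. For $\lambda\in(0,1)$ put

$$\chi_\lambda(t)=\omega^{-1}(\lambda t)\quad(0\le t\le1),\qquad w_i(\lambda)=\chi_\lambda^{\,i}(1)\quad(i\ge0),$$

where $\chi_\lambda^{\,i}$ is the $i$-th iterate.

In the Lipschitz case $\omega(t)=t$ we have $w_i(\lambda)=\lambda^i$. In general, $\chi_\lambda$ is increasing and convex, with $0\le\chi_\lambda(t)\le\lambda t$. Induction then gives

$$w_{i+1}(\lambda)\le\lambda w_i(\lambda),\qquad \chi_\lambda^{\,i}(t)\le t\,w_i(\lambda),\qquad w_i(\lambda/2)\le2^{-i}w_i(\lambda). \tag{3}$$

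Next, let $\theta_k\in(0,1)$, $k\ge1$, satisfy $\theta_k\to0$ and $\sum\theta_k=\infty$. Put $\theta_0=0$, $\tau_k=\theta_0+\dots+\theta_k$ and $\theta(E)=\sum_{k\in E}\theta_k$. Divide the positive integers into consecutive *blocks* $J_1,J_2,\dots$, ending each block as soon as $\theta(J_n)\ge1$. Thus $1\le\theta(J_n)<2$.

**Definition 2.3** A set $E$ of positive integers is *negligible* if $\theta(E\cap J_n)\to0$. A sequence $c_k\ge0$ is *block bounded* if $\sup_n\sum_{k\in J_n}c_k<\infty$.

**Remark 2.1** For $\theta_k=1/(k+1)$, the negligible sets are those of natural density zero. If $c_k$ is block bounded, then so are $c_{k\pm1}$ and $\sum_{j\le k}4^{j-k}c_j$. Indeed, the sum of the last sequence over $J_n$ is at most $\frac43\sum_{j\in J_n}c_j+\sup_jc_j$.

The first of the following lemmas is used to prove convergence, and the second to construct counterexamples.

**Lemma 2.1** *Let $V_k\ge0$, $\gamma\in(0,1]$ and $\sup b_k<\infty$. Suppose that $V_{k+1}\le(1-\gamma\theta_k)V_k+\theta_kb_k$ for large $k$. If $\{k:b_k>\beta\}$ is negligible for every $\beta>0$, then $V_k\to0$.*

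*Proof* The hypotheses give $c_n:=\sum_{k\in J_n}\theta_k(b_k)_+\to0$. Put $l_n=\min J_n$. For large $n$ we have $V_{l_{n+1}}\le e^{-\gamma}V_{l_n}+c_n$, so $V_{l_n}\to0$. Moreover, $V_k\le V_{l_n}+c_n$ for $k\in J_n$. ∎

**Lemma 2.2** *Let $0<a\le1$, $\nu\in[0,1-a]$ and $z\ne0$. Let $g$ be a unit vector with $\Delta:=\|\hat z-g\|\le a/2$. Then there exist $\tilde z$ and $\rho$ such that $\|\tilde z\|=\|z\|$, $\nu z+(1-\nu)\tilde z=\rho g$, and*

$$\Big(1-\frac{\nu\Delta^2}{a}\Big)\|z\|\le\rho\le\|z\|,\qquad \frac\Delta2\|z\|\le\|z-\tilde z\|\le\frac{2\Delta}a\|z\|.$$

*Proof* Assume $\|z\|=1$ and put $y=\nu\Delta^2/a$, so that $y\le\Delta/2\le a/4$. Consider

$$\|\rho g-\nu z\|^2=(\rho-\nu)^2+\rho\nu\Delta^2 .$$

At $\rho=1$ this is at least $(1-\nu)^2$. At $\rho=1-y$ it is at most $(1-\nu)(1-\nu-y)+\nu\Delta^2\le(1-\nu)^2$. Choose $\rho\in[1-y,1]$ at which it equals $(1-\nu)^2$, and set $\tilde z=(\rho g-\nu z)/(1-\nu)$. The remaining estimate follows from

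$$(1-\nu)^2\|z-\tilde z\|^2=(1-\rho)^2+\rho\Delta^2\in\big[\tfrac34\Delta^2,\tfrac54\Delta^2\big].\qquad∎$$

## 3 Strong convergence near the critical relaxation

Fix $\vartheta\in[0,1)$, $\sigma>0$, $\xi\ge0$, $\psi_1>0$ and $\phi\in(0,1)$. We work under the following conditions. They are those of [10], except that $\varphi_k$ may take the endpoint values.

- **(C1)** $A$ is monotone and Lipschitz continuous on $H$.
- **(C2)** $T$ is $\vartheta$-demicontractive, and $I-T$ is demiclosed at zero.
- **(C3)** $F=\Omega\cap\Gamma\ne\emptyset$.
- **(C4)** $S:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitz, with $\sigma<2\eta/\kappa^2$.
- **(C5)** $\theta_k\in(0,1)$, $\theta_k\to0$, $\sum\theta_k=\infty$, $0<\zeta_k=o(\theta_k)$, and $\varphi_k\in[a,1-\vartheta]$ for some $a>0$.

The two algorithms differ only in Step 3.

> **Algorithm 3.1** ([10, Algorithms 3.1 and 3.2]) Choose $x^0,x^1\in H$. For $k\ge1$:
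>
> **Step 1.** Put $u^k=x^k+\xi_k(x^k-x^{k-1})$, where $\xi_k=\min\{\xi,\ \zeta_k/\|x^k-x^{k-1}\|\}$.
>
> **Step 2.** Put $y^k=P_C(u^k-\psi_kAu^k)$.
>
> **Step 3.** In the subgradient version, put $z^k=P_{H_k}(u^k-\psi_kAy^k)$, where $H_k=\{x:\langle u^k-\psi_kAu^k-y^k,x-y^k\rangle\le0\}$. In Tseng's version, put $z^k=y^k-\psi_k(Ay^k-Au^k)$.
>
> **Step 4.** Put $q^k=(1-\varphi_k)z^k+\varphi_kTz^k$, $\ x^{k+1}=(I-\sigma\theta_kS)q^k$, and $\psi_{k+1}=\min\{\psi_k,\ \phi\|u^k-y^k\|/\|Au^k-Ay^k\|\}$.
>
> A quotient with zero denominator is read as $+\infty$.

All results below hold for each version. By [10, Lemma 2.1], there is $\gamma\in(0,1]$ such that $I-\theta\sigma S$ is a $(1-\gamma\theta)$-contraction for every $\theta\in(0,1]$. Hence there is a unique point $x^\dagger=P_F(I-\sigma S)x^\dagger$, and

$$\langle Sx^\dagger,x^\dagger-p\rangle\le0\quad\forall p\in F. \tag{4}$$

A *problem* is a quadruple $(C,A,T,S)$ satisfying (C1)–(C4). The algorithm *solves* it if $x^k\to x^\dagger$ in norm for all $x^0,x^1$. Given a modulus $\omega$, put

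$$D_k(\lambda)=\sum_{j=1}^kw_{k-j}(\lambda)^2\,\delta_j .$$

Our three conditions on the damping are as follows.

- **(R1)** For every $M>0$, the set $\{k:\delta_k+\delta_{k+1}\le M\theta_k\}$ is negligible.
- **(R2)** For every $M>0$ and $\lambda\in(0,1)$, the set $\{k:D_{k+1}(\lambda)\le M\theta_k\}$ is negligible.
- **(R3)** $\sum_{k\in I_n}\delta_k\to\infty$ for every sequence of finite integer intervals $I_n$ with $\min I_n\to\infty$ and $\inf_n\theta(I_n)>0$.

We begin with three lemmas. Note that $\|u^k-x^k\|\le\zeta_k$, and write

$$r_k=\|z^k-Tz^k\|,\qquad s_k=\|u^k-y^k\|+\|y^k-z^k\|.$$

The first lemma is the standard extragradient estimate, which does not involve $\varphi_k$.

**Lemma 3.1** ([10, Lemmas 3.4–3.6]) *The step sizes $\psi_k$ have a positive limit, and there are $c_0>0$ and $k_0$ such that*

$$\|z^k-p\|^2\le\|u^k-p\|^2-c_0s_k^2\quad\forall p\in\Omega,\ k\ge k_0 .$$

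**Lemma 3.2** *Assume (C1)–(C5).*

1. *The sequences $x^k,u^k,y^k,z^k,q^k,r_k$ are bounded, and $\|x^{k+1}-q^k\|\le Q\theta_k$. Moreover, $\operatorname{dist}(x^{k+1},F)\le\operatorname{dist}(x^k,F)+Q\theta_k$ for $k\ge k_0$.*
2. *The sequence $s_k^2+\delta_kr_k^2$ is block bounded.*
3. *If $r_k+s_k\to0$ and $z^k\rightharpoonup z$ along a subsequence, then $z\in F$.*
4. *We have $x^k\to x^\dagger$ if $\operatorname{dist}(x^k,F)\to0$. The same holds if $E_\varepsilon:=\{k:\min\{r_k,r_{k+1}\}\ge\varepsilon\}$ is negligible for every $\varepsilon>0$.*

*Proof* (1) For $k\ge k_0$ and $p\in F$, Lemma 3.1 and (2) give $\|q^k-p\|\le\|z^k-p\|\le\|x^k-p\|+\zeta_k$. Hence

$$\|x^{k+1}-x^\dagger\|\le(1-\gamma\theta_k)\|x^k-x^\dagger\|+\zeta_k+\sigma\theta_k\|Sx^\dagger\| .$$

Thus $x^k$ is bounded, and so are $u^k,y^k,z^k,q^k$ and $r_k\le\|q^k-z^k\|/a$. The other assertions follow from $x^{k+1}-q^k=-\sigma\theta_kSq^k$.

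(2) Put $V_k=\|x^k-x^\dagger\|^2$. The same estimates give $V_{k+1}\le V_k-c_0s_k^2-a\delta_kr_k^2+Q\theta_k$ for $k\ge k_0$. Now sum over a block.

(3) Along the subsequence, $y^k\rightharpoonup z$, so $z\in C$. For $x\in C$, monotonicity and Step 2 yield

$$\langle Ax,x-y^k\rangle\ge\langle Ay^k,x-y^k\rangle\ge\big\langle Ay^k-Au^k+\psi_k^{-1}(u^k-y^k),\,x-y^k\big\rangle\to0 .$$

Hence $\langle Ax,x-z\rangle\ge0$ for all $x\in C$, and $z\in\Omega$ by Minty's lemma. Condition (C2) gives $z\in\Gamma$.

(4) The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives, for $k\ge k_0$,

$$V_{k+1}\le(1-\gamma\theta_k)V_k+\theta_kb_k,\qquad b_k=2\sigma\langle Sx^\dagger,x^\dagger-x^{k+1}\rangle+Q\zeta_k/\theta_k .$$

If $\operatorname{dist}(x^k,F)\to0$, then $\limsup b_k\le0$ by (4), and Lemma 2.1 applies.

For the second assertion, fix $\beta>0$. We claim that, for some $\varepsilon>0$,

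$$\{k:b_k>\beta\}\subset E_\varepsilon\cup\{k:s_k+s_{k+1}\ge\varepsilon\}\cup[1,1/\varepsilon]. \tag{5}$$

Otherwise there are $k_i\to\infty$ and $j_i\in\{k_i,k_i+1\}$ with $b_{k_i}>\beta$ and $r_{j_i}+s_{j_i}\to0$. Since

$$\|x^{k+1}-z^k\|\le Q\theta_k+r_k,\qquad\|x^{k+1}-z^{k+1}\|\le\zeta_{k+1}+s_{k+1},$$

we get $x^{k_i+1}-z^{j_i}\to0$. By part (3), all weak cluster points of $x^{k_i+1}$ lie in $F$. Then (4) contradicts $b_{k_i}>\beta$, and the claim follows.

By part (2), the middle set in (5) has boundedly many elements in each block, so it is negligible. Lemma 2.1 finishes the proof. ∎

Call $R:H\to H$ a *test mapping* if $\|Rx\|\le\|x\|$ for all $x$, and if $p^i\rightharpoonup p$ and $p^i-Rp^i\to0$ imply $p=0$. Put $\nu_k=\delta_k/(1-\vartheta)\in[0,1-a]$.

**Lemma 3.3** *Let $R$ be a test mapping and $v$ a unit vector. Then*

$$C=H,\qquad A=0,\qquad T=I+\frac{R-I}{1-\vartheta},\qquad Sx=\frac{x-v}{2\sigma}$$

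*is a problem with $x^\dagger=0$. On this problem Algorithm 3.1 reads*

$$z^k=x^k+\xi_k(x^k-x^{k-1}),\qquad q^k=\nu_kz^k+(1-\nu_k)Rz^k,\qquad x^{k+1}=\big(1-\tfrac{\theta_k}2\big)q^k+\tfrac{\theta_k}2v. \tag{6}$$

*Proof* We have $\Gamma=\{0\}$, and the inequality of Definition 2.1 is equivalent to $\|Rx\|\le\|x\|$. Also $2\eta/\kappa^2=4\sigma$, and $z^k=y^k=u^k$ in both versions. ∎

### 3.1 The infinite-dimensional case

**Theorem 3.1** *Let $\dim H=\infty$, and let the parameters satisfy (C5).*

*(a) Algorithm 3.1 solves every problem if and only if (R1) holds. The same condition is necessary and sufficient for it to solve every problem with continuous $T$.*

*(b) Let $\omega$ be a modulus. Algorithm 3.1 solves every problem with $\omega$-continuous $T$ if and only if (R2) holds.*

*The sufficiency statements hold in every dimension.*

*Proof* **Claim 1.** *The conditions are sufficient.*

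Fix $\varepsilon>0$. We look for weights $W_k\ge0$ such that $W_k\mathbf 1_{E_\varepsilon}(k)$ is block bounded and $\{k:W_k\le M\theta_k\}$ is negligible for each $M$. Given such weights, $\limsup_n\theta(E_\varepsilon\cap J_n)\le Q/M$ for every $M$, and Lemma 3.2(4) applies.

In case (a), take $W_k=\delta_k+\delta_{k+1}$. On $E_\varepsilon$ we have $\varepsilon^2W_k\le\delta_kr_k^2+\delta_{k+1}r_{k+1}^2$, which is block bounded.

In case (b), put

$$\bar r_k=\min\{1,r_k/\varepsilon\},\qquad \bar s_k=\min\{1,s_k+\theta_{k-1}+\theta_k\}.$$

Let $k\ge2$ and $t=\max\{\bar r_{k-1},\bar s_k\}$. By Lemma 3.2(1),

$$\|z^k-z^{k-1}\|\le s_k+\zeta_k+Q\theta_{k-1}+r_{k-1}\le Qt .$$

Cut the segment $[z^{k-1},z^k]$ into boundedly many pieces of length at most $t$. Since $I-T$ is $\omega$-continuous and $t\le\omega(t)$, we obtain $r_k\le r_{k-1}+Q\omega(t)\le Q\omega(t)$. Hence there is $\lambda\in(0,1)$ such that

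$$\chi_\lambda(\bar r_k)\le\max\{\bar r_{k-1},\bar s_k\}\quad\forall k\ge2.$$

Suppose that $r_k\ge\varepsilon$. Backward induction, using $\chi_\lambda(t)\le t$, gives

$$w_{k-j}(\lambda)\le\max\{\bar r_j,\bar s_{j+1},\dots,\bar s_k\}\quad(1\le j\le k).$$

By (3) and $\delta_j\le1$,

$$D_k(\lambda/2)\le\sum_{j=1}^k4^{j-k}\Big(\delta_j\bar r_j^{\,2}+\sum_{i=j+1}^k\bar s_i^{\,2}\Big)\le\sum_{j=1}^k4^{j-k}\big(\delta_j\bar r_j^{\,2}+\bar s_j^{\,2}\big).$$

The last expression is block bounded by Lemma 3.2(2) and Remark 2.1. So we may take $W_k=D_{k+1}(\lambda/2)$. This proves Claim 1.

For necessity, assume that (R1) fails in case (a), or that (R2) fails in case (b). Fix $M$, and $\lambda$ in case (b), for which the set $E$ in that condition is not negligible.

We shall build an orbit that keeps turning into new orthogonal directions. When the damping is strong, it turns slowly and is weakly close to $0$, so it loses little norm. At the indices of $E$ it turns quickly and tilts towards $v$, so Step 4 replenishes its norm.

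**Claim 2.** *There are $\alpha_k\in(0,1]$, $k\ge0$, and $\alpha_*>0$ with the following properties, where $m_k=\min\{\alpha_{k-1},\alpha_k\}$ and $\bar\theta_k=\max\{\theta_k,\theta_{k+1}\}$:*

$$m_{k+1}\ge\bar\theta_k^{1/2},\qquad m_{k+1}\ge\alpha_*\ \text{ for }k\in E,\qquad \delta_k\alpha_k^2\text{ is block bounded}. \tag{7}$$

*In case (b), moreover, $\lambda\alpha_k\le\omega(m_k)$ for $k\ge1$.*

Let $E'=E\cup(E+1)$ in case (a), and $E'=E+1$ in case (b). Put $h_k=1$ for $k\in E'$, and $h_k=\max\{\theta_{k-1},\theta_k,\theta_{k+1}\}^{1/2}$ otherwise. Set $\alpha_0=1$.

In case (a), take $\alpha_k=h_k$ and $\alpha_*=1$. Then $\delta_k\alpha_k^2\le Q(\theta_{k-1}+\theta_k+\theta_{k+1})$, and (7) follows.

In case (b), take

$$\alpha_j=\sup_{k\ge j}\chi_\lambda^{\,k-j}(h_k),\qquad \alpha_*=w_1(\lambda).$$

Then $\alpha_k\ge h_k$ and $m_k\ge\chi_\lambda(\alpha_k)$. This gives every assertion except block boundedness. Since $D_k(\lambda)\le(1-\lambda^2)^{-1}$, the definition of $E$ shows that $h_k^2D_k(\lambda)\le Q(\theta_{k-1}+\theta_k+\theta_{k+1})$. By (3),

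$$\sum_{j\in J_n}\delta_j\alpha_j^2\le\sum_{j\in J_n}\sum_{k\ge j}\delta_j\,w_{k-j}(\lambda)^2h_k^2\le\sum_{k\in J_n}h_k^2D_k(\lambda)+\frac1{(1-\lambda^2)^2}\le Q .$$

This proves Claim 2.

We now define the directions that the orbit will follow. Put $c=a/10$ and, for $k\ge0$,

$$\bar\beta_k=c\sup_{j\ge1}\Big[\min\big\{1,(\zeta_j/\theta_j+\bar\theta_j)^{1/4}\big\}\,e^{-(\tau_k-\tau_j)_+}\Big],\qquad \beta_k=\max\{\bar\beta_k,\,c\,m_{k+1}\}\le c .$$

The sequence $\bar\beta_k$ is nonincreasing and tends to $0$. It satisfies $\bar\beta_{k-1}-\bar\beta_k\le c\theta_k$ and

$$\zeta_k/\theta_k+\bar\theta_k^{1/2}=o(\bar\beta_k). \tag{8}$$

Since $\theta_k,m_k,m_{k+1}\in[0,\alpha_k]$, we have $|\beta_k-\beta_{k-1}|\le c\alpha_k$.

Choose orthonormal vectors $v,e_0,e_1,\dots$, and define unit vectors

$$f_0=e_0,\qquad f_k=\cos(c\alpha_k)f_{k-1}+\sin(c\alpha_k)e_k,\qquad g_k=\cos(\beta_k)f_k+\sin(\beta_k)v .$$

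For $i<j$ we have $\langle f_i,f_j\rangle=\prod_{l=i+1}^j\cos(c\alpha_l)$. As $\sum\alpha_l^2\ge\sum\theta_l=\infty$, this gives $f_k\rightharpoonup0$. We also obtain

$$\|g_k-g_{k-1}\|\le2c\alpha_k,\qquad \|g_i-g_j\|\ge2\cos(c)\sin\frac{c\alpha_l}2\ge\frac34c\alpha_l\quad(i<l\le j). \tag{9}$$

**Claim 3.** *Start from $x^0=x^1=Ng_0$ with $N$ large. There are vectors $\tilde z^k$ such that recursion (6), with $\tilde z^k$ in place of $Rz^k$, produces a bounded sequence $x^k\not\to0$, and*

$$z^k\ne0,\qquad\|\hat z^k-g_{k-1}\|\le\tfrac14c\,m_k, \tag{10}$$

$$\|\tilde z^k\|=\|z^k\|,\qquad\tfrac14c\alpha_k\|z^k\|\le\|z^k-\tilde z^k\|\le\alpha_k\|z^k\|. \tag{11}$$

Property (10) holds for $k=1$. Suppose that it holds up to the index $k$. By (9),

$$\tfrac12c\alpha_k\le\|\hat z^k-g_k\|\le3c\alpha_k\le a/2 .$$

Lemma 2.2 provides $\tilde z^k$ satisfying (11), for which

$$q^k=\rho_kg_k,\qquad(1-\nu_k\alpha_k^2/2)\|z^k\|\le\rho_k\le\|z^k\| .$$

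Put $\pi_k=(1-\theta_k/2)(1-\nu_k\alpha_k^2/2)\ge1/4$. Then

$$\|x^{k+1}\|\ge\langle x^{k+1},g_k\rangle\ge\pi_k\|x^k\|+\tfrac14\theta_k\beta_k-\zeta_k. \tag{12}$$

The point $z^{k+1}$ differs from $(1-\theta_k/2)\rho_kg_k$ by at most $\theta_k/2+\zeta_{k+1}\le Q\bar\theta_k$. The coefficient of $g_k$ here is at least $(\|x^k\|-\zeta_k)/4$. Since $m_{k+1}\ge\bar\theta_k^{1/2}$, property (10) therefore holds at $k+1$ provided that

$$\|x^k\|\ge Q_1\bar\theta_k^{1/2}, \tag{13}$$

where $Q_1$ depends only on $c$ and $\sup_j\zeta_j/\theta_j$.

To continue the induction we verify (13). We have $\pi_j\ge\exp(-\theta_j-\nu_j\alpha_j^2)$. By (7), there is $\pi_*>0$ with $\prod_{j\in J_n\cup J_{n+1}}\pi_j\ge\pi_*$ for all $n$. By (8), we can fix $n_0$, independently of $N$, so that

$$\zeta_j\le\theta_j\bar\beta_j/8,\qquad \pi_*\bar\beta_j/8\ge Q_1\bar\theta_j^{1/2}\qquad(j\ge\min J_{n_0}).$$

Inequality (12) gives $\|x^{j+1}\|\ge\|x^j\|/4-\zeta_j$. Hence a sufficiently large $N$ ensures (13) for $k\le\max J_{n_0}$. If $k\in J_{n+1}$ with $n\ge n_0$, we iterate (12) from $\min J_n$ and get

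$$\|x^k\|\ge\frac{\pi_*}8\sum_{j\in J_n}\theta_j\beta_j\ge\frac{\pi_*}8\max\big\{\bar\beta_k,\ c\,\alpha_*\theta(E\cap J_n)\big\}.$$

This proves (13) and completes the induction. It also shows that $x^k\not\to0$, because $E$ is not negligible. Boundedness follows from $\|x^{k+1}\|\le(1-\theta_k/2)\|x^k\|+\zeta_k+\theta_k/2$.

**Claim 4.** *There is a continuous test mapping $R$ with $Rz^k=\tilde z^k$ for all $k$. In case (b) it is $\omega$-continuous.*

Let $1\le i<j$. Apply (9) to $g_{i-1}$ and $g_{j-1}$, with $l=i$ and with $l=j-1$. Together with (10), this gives $\|\hat z^i-\hat z^j\|\ge\frac c4\max\{\alpha_i,\alpha_{j-1}\}$. Therefore

$$\|z^i-z^j\|\ge\tfrac c8\max\{\|z^i\|,\|z^j\|\}\,\max\{\alpha_i,\alpha_{j-1}\}.$$

It follows that the closed balls $B_k$ with centre $z^k$ and radius $t_k=c\,m_k\|z^k\|/20$ are pairwise disjoint. Define

$$Ux=\sum_k\Big(1-\frac{\|x-z^k\|}{t_k}\Big)_+(z^k-\tilde z^k),\qquad d(x)=\operatorname{dist}\big(x,\{0,z^1,z^2,\dots\}\big),$$

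$$Rx=\Pi\big(x-Ux,\ \|x\|-d(x)\big).$$

Then $Rz^k=\tilde z^k$, and

$$\|Rx\|\le\|x\|-d(x),\qquad\|Rx-Ry\|\le3\|x-y\|+\|Ux-Uy\|. \tag{14}$$

By (10), we also have

$$\big\|z^k-\|z^k\|f_{k-1}\big\|\le\big(\tfrac14c\,m_k+\beta_{k-1}\big)\|z^k\|\le25t_k+\bar\beta_{k-1}\|z^k\|. \tag{15}$$

*Continuity.* By the first inequality in (15), each $x\in B_k$ lies within $\|z^k\|/5$ of $\|z^k\|f_{k-1}$. Hence $\langle x,f_{k-1}\rangle\ge\frac23\|x\|$. Since $f_k\rightharpoonup0$, the family $\{B_k\}$ is locally finite in $H\setminus\{0\}$. Thus $U$ and $R$ are continuous there. Continuity of $R$ at $0$ follows from (14).

*The modulus in case (b).* Claim 2, (11), the boundedness of $z^k$ and the concavity of $\omega$ give

$$\|z^k-\tilde z^k\|\le\lambda^{-1}\|z^k\|\,\omega(m_k)\le Q\,\omega(t_k).$$

So the values of the $k$-th summand of $U$ at $x$ and $y$ differ by at most

$$Q\,\omega(t_k)\min\{1,\|x-y\|/t_k\}\le Q\,\omega(\|x-y\|).$$

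At most two summands are nonzero at $x$ or $y$. By (14), $R$ is $\omega$-continuous.

*Demiclosedness.* By (11), $\|z^k-\tilde z^k\|\ge5t_k$. If $\|x-z^k\|\le t_k/2$, then (14) yields

$$\|x-Rx\|\ge\|z^k-\tilde z^k\|-4\|x-z^k\|-\|Ux-Uz^k\|\ge\tfrac12\|z^k-\tilde z^k\|-2t_k\ge\tfrac12t_k .$$

Consequently, for all $x$ and $k$,

$$t_k\le2\max\{\|x-z^k\|,\|x-Rx\|\}. \tag{16}$$

Let $p^i\rightharpoonup p$ and $p^i-Rp^i\to0$. By (14), $d(p^i)\to0$. After passing to a subsequence, either $p^i\to0$, or $p^i-z^{k_i}\to0$ for some indices $k_i$. In the second case (16) gives $t_{k_i}\to0$, so $k_i\to\infty$. Then (15) gives $z^{k_i}\rightharpoonup0$. In both cases $p=0$, which proves Claim 4.

By Claim 3, the algorithm does not solve the problem that Lemma 3.3 associates with $R$. ∎

### 3.2 The finite-dimensional case

**Theorem 3.2** *Let $2\le\dim H<\infty$, and let the parameters satisfy (C5). Then Algorithm 3.1 solves every problem if and only if (R3) holds. If $\dim H\ge3$, then (R3) is necessary even for the problems with Lipschitz continuous $T$.*

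*Proof* **Claim 1.** *Condition (R3) is sufficient.*

By Lemma 3.2(4), it suffices to show that $\operatorname{dist}(x^k,F)\to0$. Suppose that $\operatorname{dist}(x^{l_n},F)\ge2\varepsilon$ for some $\varepsilon>0$ and $l_n\to\infty$. Put $h=\min\{1,\varepsilon/Q\}$, with $Q$ from Lemma 3.2(1). For large $n$, let $I_n$ be the longest interval ending at $l_n-1$ with $\theta(I_n)\le h$. Then $\min I_n\to\infty$, $\theta(I_n)\to h$, and $\operatorname{dist}(x^k,F)\ge\varepsilon$ on $I_n$.

Recall that $\|x^k-z^k\|\le\zeta_k+s_k$. By compactness and Lemma 3.2(3), there is $\varepsilon'>0$ such that $r_k^2+s_k^2\ge\varepsilon'$ on $I_n$ for large $n$. Each $I_n$ meets at most two blocks, so

$$\varepsilon'\sum_{k\in I_n}\delta_k\le\sum_{k\in I_n}(s_k^2+\delta_kr_k^2)\le Q .$$

This contradicts (R3).

From now on assume that (R3) fails. After passing to a subsequence and shortening the intervals, we have $\min I_n\to\infty$, $0<h\le\theta(I_n)\le2$ and $\sum_{k\in I_n}\nu_k\le Q$.

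**Claim 2.** *Let $\ell:H\to\mathbb R$ be continuous. If an orbit of (6) satisfies*

$$\ell(x^{k+1})\ge\ell(x^k)+\theta_k/3-\zeta_k-(\theta_k+2\nu_k)\|z^k\|\quad\forall k\ge1, \tag{17}$$

*then $x^k\not\to0$.*

Otherwise $z^k\to0$, and summing (17) over $I_n$ gives $o(1)\ge h/3$.

**Claim 3.** *In every Hilbert space of dimension at least two, a single test mapping, independent of the parameters, gives $x^k\not\to0$ from all starting points.*

Take orthonormal vectors $v,e$, put $g_\pm=(v\pm e)/\sqrt2$, and define

$$Rx=\begin{cases}\|x\|\,g_-,&\langle x,e\rangle\ge0,\\ \|x\|\,g_+,&\langle x,e\rangle<0.\end{cases} \tag{18}$$

Then $\|Rx\|=\|x\|$ and $\|x-Rx\|^2\ge(2-\sqrt2)\|x\|^2$, so $R$ is a test mapping. Write $Rz^k=\|z^k\|g^k$ with $g^k\in\{g_+,g_-\}$. We have

$$\|x^{k+1}\|\ge\langle x^{k+1},g^k\rangle\ge(1-\theta_k/2)(1-2\nu_k)\|z^k\|+\frac{\theta_k}{2\sqrt2}.$$

This implies (17) with $\ell=\|\cdot\|$.

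**Claim 4.** *If $\dim H\ge3$, the algorithm fails for some Lipschitz test mapping.*

Write $H=\mathbb R\times\mathbb C\times H'$, with points $x=(x_1,x_2,x_3)$, and let $v=(1,0,0)$. Put

$$\mu_k=\frac6a\sup_{j\ge k}(\theta_j+\zeta_j+\zeta_{j+1}),\qquad \Theta(\rho)=\min\Big\{1,\ \inf_{k\ge1}\big[\theta_k^{1/2}+(\rho-25\mu_k)_+\big]\Big\}.$$

The function $\Theta$ is Lipschitz and equals $1$ for large $\rho$. It is positive for $\rho>0$, because $\mu_k\to0$. Define

$$Rx=\frac1{\sqrt2}\Big(\|x\|,\ \frac7a\,e^{\mathrm i\Theta(\|x\|)}\,\Pi\big(x_2,\tfrac a7\|x\|\big),\ 0\Big).$$

This mapping is Lipschitz, and $\|Rx\|\le\|x\|$. A fixed point must have $x_3=0$, then $x_2=0$ because of the rotation, and finally $x_1=0$. Since $\dim H<\infty$, $R$ is a test mapping.

Put

$$K=\{x:\ x_1\ge0,\ |x_2|\ge a\|x\|/7,\ x_3=0\},\qquad\ell(x)=(x_1+|x_2|)/\sqrt2 .$$

The function $\ell$ is $1$-Lipschitz, and $\ell(x)\le\|x\|\le\sqrt2\,\ell(x)$ on $K$. Choose $k_*$ such that $\zeta_k+25\mu_k\theta_k\le\theta_k/3$ for $k\ge k_*$. Start from $x^0=x^1\in K$ with $\ell(x^1)\ge16\cdot8^{k_*}\mu_1$. We prove by induction that

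$$z^k\in K,\qquad\ell(x^k)\ge2\mu_k .$$

Assume this up to the index $k$, and write $\Theta_k=\Theta(\|z^k\|)$. Then $\|z^k\|\ge\ell(z^k)\ge\ell(x^k)/2\ge\mu_k$, and

$$q_1^k=\nu_kz_1^k+(1-\nu_k)\frac{\|z^k\|}{\sqrt2},\qquad |q_2^k|\ge\nu_k|z_2^k|\cos\Theta_k+(1-\nu_k)\frac{\|z^k\|}{\sqrt2}. \tag{19}$$

Both quantities are at least $a\|z^k\|/\sqrt2$. Moreover,

$$\|z^{k+1}-(1-\theta_k/2)q^k\|\le\theta_k/2+\zeta_{k+1}\le a\|z^k\|/6 .$$

Thus $z_1^{k+1}$ and $|z_2^{k+1}|$ are at least $a\|z^k\|/6$, while $\|z^{k+1}\|\le7\|z^k\|/6$. Hence $z^{k+1}\in K$.

From (19) we also obtain

$$\ell(x^{k+1})\ge(1-\theta_k/2)(1-\nu_k\Theta_k^2/2)\,\ell(z^k)+\theta_k/3 .$$

In particular $\ell(x^{k+1})\ge\ell(x^k)/8$, and

$$\ell(x^{k+1})\ge\ell(x^k)+\theta_k/3-\zeta_k-\tfrac12(\theta_k+\nu_k\Theta_k^2)\|z^k\|. \tag{20}$$

If $\ell(x^k)\ge16\mu_k$, then $\ell(x^{k+1})\ge2\mu_{k+1}$. By the choice of $x^1$, this covers all $k\le k_*$. In the remaining case we have $k>k_*$ and $\|z^k\|\le17\sqrt2\,\mu_k\le25\mu_k$. Then $\Theta_k^2\le\theta_k$, and (20) gives $\ell(x^{k+1})\ge\ell(x^k)\ge2\mu_{k+1}$.

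The induction is complete. Since (20) implies (17), Claim 2 applies. ∎

Two special cases follow.

**Corollary 3.1** *Let $\dim H\ge2$, assume (C5), and suppose that $\delta_k/\theta_k$ has a limit in $[0,\infty]$. Then Algorithm 3.1 solves every problem if and only if this limit is $\infty$.*

*Proof* An infinite limit gives (R1). A finite limit violates (R3), and then the mapping (18) is a counterexample. ∎

**Corollary 3.2** *Let $\dim H\ge2$, $\theta_k\in(0,1/2)$, $\theta_k\to0$, $\sum\theta_k=\infty$, $\varphi_k\in[a,1]$ and $\delta_k=1-\varphi_k$. Consider the statement that (HM) converges strongly to $P_\Gamma v$ for all $v,x^1$ and all quasi-nonexpansive $T$ with $I-T$ demiclosed at zero. It is equivalent to (R1) if $\dim H=\infty$, and to (R3) otherwise. For $\omega$-continuous $T$ and $\dim H=\infty$, it is equivalent to (R2).*

*Proof* The iteration (HM) is Algorithm 3.1 with $\vartheta=\xi=0$, $C=H$, $A=0$, $Sx=(x-v)/(2\sigma)$, and $2\theta_k$ in place of $\theta_k$. All our counterexamples have this form. Doubling $\theta_k$ does not affect (R1)–(R3), since each block of either partition meets boundedly many blocks of the other. ∎

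### 3.3 The randomly damped algorithm

The counterexamples of Theorem 3.1 are built from the sequence $\varphi_k$. If this sequence is drawn after the problem is fixed, much less damping is needed.

**Theorem 3.3** *Let $\theta_k,\zeta_k$ be as in (C5), let $\bar\varphi\in(0,1-\vartheta)$, and let $p_k\in[0,1/2]$. Choose the $\varphi_k$ independently, with $\varphi_k=\bar\varphi$ with probability $p_k$ and $\varphi_k=1-\vartheta$ otherwise.*

*(a) If $p_k/(\theta_k\log\tau_k)\to\infty$, then for every $H$, every problem and all $x^0,x^1$, almost surely $x^k\to x^\dagger$.*

*(b) If $p_k=O(\theta_k\log\tau_k)$ and $\dim H\ge2$, then there is a problem for which, almost surely, $x^k\not\to x^\dagger$ from all starting points.*

*Proof* Note that $n-1\le\tau_k\le2n$ for $k\in J_n$.

(a) Fix a rational $\varepsilon>0$. Let $X_k$ and $Y_k$ be the indicators of $\{r_k\ge\varepsilon\}$ and $\{\varphi_k=\bar\varphi\}$. The variable $X_k$ is determined by $\varphi_1,\dots,\varphi_{k-1}$, and

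$$\mathbb E\,e^{p_k/2-Y_k}=e^{p_k/2}\big(1-(1-e^{-1})p_k\big)\le1 .$$

Successive conditioning gives $\mathbb E\exp\sum_{k\in J_n}X_k(p_k/2-Y_k)\le1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\sum_{k\in J_n}X_kp_k\le4\log n+2\sum_{k\in J_n}X_kY_k\quad\text{for all large }n .$$

By Lemma 3.2(2), $X_kY_k$ is block bounded on every sample path. Hence $\sum_{k\in J_n}X_kp_k=O(\log n)$, and the hypothesis gives $\sum_{k\in J_n}X_k\theta_k\to0$. Thus, almost surely, all the sets $E_\varepsilon$ are negligible, and Lemma 3.2(4) applies.

(b) Let $p_k\le M\theta_k\log\tau_k$ for large $k$, with $M\ge1$. For large $n$, choose an interval $I_n\subset J_n$ with $1/(8M)\le\theta(I_n)\le1/(4M)$. The probability that $\delta_k=0$ throughout $I_n$ is at least

$$\exp\Big(-2\sum_{k\in I_n}p_k\Big)\ge(2n)^{-1/2}.$$

These events are independent, so almost surely infinitely many occur. Then (R3) fails, and Claim 3 of Theorem 3.2 applies. ∎

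**Remark 3.1**

1. The one-step estimates in Lemma 3.2 are those of [7, 10]. Lemma 2.1 is related to [11, Lemma 2.2], where the exceptional indices must have finite total weight. Condition (R3) has the same form as Molchanov's criterion [12] for discreteness of the spectrum of a one-dimensional Schrödinger operator.
2. We claim no novelty for the bare fact that an undamped iteration can fail. The contribution is the exact conditions and the constructions proving their necessity.

## 4 Examples

Both examples are solved analytically. We take $\theta_k=1/(k+1)$.

**Example 4.1** The experiments in [10] use this $\theta_k$ together with

$$\varphi_k=\frac k{2k+1},\qquad\zeta_k=\frac1{(k+1)^2},\qquad\sigma=0.5,\qquad\xi=0.4 .$$

These parameters satisfy the hypotheses of [10] with $\vartheta=1/2$. Let $H=\mathbb R^2$, $v=(1,0)$ and $e=(0,1)$, and take the problem of Lemma 3.3 with $R$ from (18). Thus $T=2R-I$, $Sx=x-v$, and the only common solution is $0$.

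Here $\nu_k=1/(2k+1)\le\theta_k$. Inequality (17) gives

$$\|x^{k+1}\|\ge(1-3\theta_k)\|x^k\|+\theta_k/3-O(\theta_k^2),$$

so $\liminf\|x^k\|\ge1/9$. Both $x^{k+1}$ and $z^{k+1}$ equal $\|z^k\|g^k+O(\theta_k)$. Hence $g^k$ eventually alternates between the orthogonal vectors $g_+$ and $g_-$, and $\langle z^k,g^k\rangle=O(\theta_k)$. It follows that

$$\|x^{k+1}\|=\langle x^{k+1},g^k\rangle+O(\theta_k^2)=(1-\theta_k)\|x^k\|+\frac{\theta_k}{2\sqrt2}+O(\theta_k^2).$$

Therefore $\|x^k\|\to1/(2\sqrt2)$. From all starting points, both algorithms approach the two-cycle $(1/4,\pm1/4)$. Theorem 3.2 also gives a Lipschitz counterexample in $\mathbb R^3$ with the same parameters.

**Example 4.2** We derive the table in Section 1. Let $\delta_k=\bar\delta>0$ at the indices $k_1<k_2<\cdots$, and $\delta_k=0$ elsewhere. Assume that $G_i=k_{i+1}-k_i$ is nondecreasing. Recall that negligible now means of density zero.

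*Condition (R1).* If $G_i\le2$ for all $i$, the sets in (R1) are finite. Otherwise $\delta_k=\delta_{k+1}=0$ on a set of lower density at least $1/3$.

*Condition (R3).* If $G_i=o(k_i)$, the number of damped indices in $[k,(1+h)k]$ tends to infinity for each $h>0$, so (R3) holds. Otherwise a subsequence of the gaps violates (R3).

*Condition (R2).* For $k\ge k_1$, let $l(k)=k-\max\{k_i:k_i\le k\}$. By (3),

$$\bar\delta\,w_{l(k)}(\lambda)^2\le D_k(\lambda)\le\frac{w_{l(k)}(\lambda)^2}{1-\lambda^2}.$$

For $\omega(t)=t$ we have $w_i(\lambda)=\lambda^i$. For $\omega(t)=t^\alpha$ with $0<\alpha<1$, we have

$$\log\frac1{w_i(\lambda)}=\frac{\alpha^{-i}-1}{1-\alpha}\log\frac1\lambda .$$

Up to a shift by one and finitely many elements, the set in (R2) therefore lies between the two sets $\{k:l(k)\ge\Lambda(k)\pm Q\}$, where, respectively,

$$\Lambda(k)=\frac{\log k}{2\log(1/\lambda)}\qquad\text{or}\qquad\Lambda(k)=\frac{\log\log k}{\log(1/\alpha)} .$$

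Each of these two sets has density zero exactly when $\limsup G_i/\Lambda(k_i)\le1$. Indeed, if this inequality holds, then $G_i=o(k_i)$, and $[k_i,k_{i+1})$ contains at most $(G_i-\Lambda(k_i)+Q)_+=o(G_i)$ elements of the set.

Conversely, suppose that $G_i\ge(1+h)\Lambda(k_i)$ for some $h>0$ and infinitely many $i$. For these $i$, monotonicity of the gaps bounds the number of indices of $[k_i,2k_i)$ outside the set by

$$\Big(\frac{k_i}{(1+h)\Lambda(k_i)}+1\Big)\big(\Lambda(2k_i)+Q+1\big)=\Big(\frac1{1+h}+o(1)\Big)k_i .$$

So the set has positive upper density. This gives the Hölder row of the table. Letting $\lambda\to0$ gives the Lipschitz row.

Finally, $\tau_k\sim\log k$, so the threshold in Theorem 3.3 is $p_k\asymp(\log\log k)/k$.

**Remark 4.1**

1. Example 4.1 shows that Theorems 3.1 and 3.2 of [10], in the cited version, are false as stated. They become true once (R1) is added, for instance when $\limsup\varphi_k<1-\vartheta$. The experiments reported there have $\vartheta=0$ and are unaffected.
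2. The analogue of (1) with $\delta_k$ in place of $\varphi_k$ accepts only the schedule $G_i\equiv1$ in Example 4.2. Theorem 3.1 shows that every second step may always be undamped. In infinite dimension, two steps out of every three may not.

## 5 Conclusions

We have characterized the relaxation sequences in $[a,1-\vartheta]$ for which two inertial extragradient algorithms, and Halpern's iteration, converge strongly on all admissible problems. In finite dimension only the damping accumulated over intervals matters. In infinite dimension the damping must be recent, and the modulus of continuity of $T$ determines how recent. Random placement of the damped steps removes this dependence on the dimension and on the modulus. Our necessity results do not cover the real line or the class of Lipschitz mappings in the plane.
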